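# Technical Note: How Many Batches Does the IPA Estimator of Quantile Sensitivities Need?

Claude

*Autonomous unpublished manuscript*

Jiang and Fu (2015) studied strong consistency of the batched infinitesimal perturbation analysis (IPA) estimator of a quantile sensitivity by sending the number of batches and the batch size to infinity one at a time. We let the number of batches $k_n$ grow with the batch size $n$. The samples are i.i.d. and stay in their batches, and the unbatched estimator is assumed uniformly integrable and asymptotically unbiased. We show that bounded second moments guarantee strong consistency if and only if $\sum_n 1/(\sqrt n\,k_n)<\infty$. For light-tailed sample derivatives that are nondegenerate given the output, the exact requirement is $k_n/\log n\to\infty$. For $k_n$ of order $n^\gamma$, we give a necessary and sufficient moment condition for each individual model. For such $k_n$, under conditions that include a positive limiting variance, we also characterize when the error obeys a law of the single logarithm.

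*Key words:* quantile sensitivity, perturbation analysis, batching, strong consistency, concomitants of order statistics

## 1. Introduction

The IPA estimator of a quantile sensitivity is the sample derivative of the replication that produces the sample quantile. Hong (2009) showed that it is asymptotically unbiased but in general inconsistent. He therefore averaged it over $k$ batches of size $n$, and proved weak consistency and a central limit theorem. Jiang and Fu (2015) gave a shorter derivation. Their Theorem 2 states that, under a second-moment bound, the batched estimator converges with probability one (w.p.1) as $n\to\infty$ and $k\to\infty$. Jiang and Fu (2016) extended weak consistency and the central limit theorem to dependent data. Peng et al. (2017) proved strong consistency for several estimators that use no batches, including those of Liu and Hong (2009) and Fu, Hong and Hu (2009).

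The strong consistency argument of Jiang and Fu takes the two limits in succession, whereas a running simulation adds batches and lengthens them at the same time. This note asks how fast $k=k_n$ must grow. Convergence in probability needs only $k_n\to\infty$, but convergence w.p.1 needs more: lengthening a batch keeps replacing the derivative that it reports, and each replacement is a new chance for a large error. Assuming that the unbatched estimator is uniformly integrable and asymptotically unbiased, we obtain four results.

1. For a broad class of sequences $k_n$, strong consistency is equivalent to the convergence of an explicit series (Theorem 1). If $k_n$ is of order $n^\gamma$ and the conditional tails of the derivative are comparable near the quantile, the condition is a moment of order $1+1/(2\gamma)$.
2. Bounded $p$th moments, $p>1$, guarantee strong consistency if and only if $\sum_n n^{-1/2}k_n^{1-p}<\infty$ (Theorem 2). The case $p=2$ identifies exactly the nondecreasing sequences along which the second-moment hypothesis of Jiang and Fu suffices.
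3. For light-tailed, conditionally nondegenerate derivatives, strong consistency holds if and only if $k_n/\log n\to\infty$ (Theorem 3). Hence the unrestricted joint limit fails even in a linear Gaussian model.
4. For $k_n$ of order $n^\gamma$, under conditions that include a limiting variance $\sigma^2>0$, the almost sure fluctuations have exact size $\sigma\sqrt{2\log n/k_n}$ if and only if an explicit moment is finite (Theorem 4).

The closest results we know concern triangular arrays whose rows are drawn independently. With $n$ i.i.d. terms in row $n$, the strong law needs two moments (Hsu and Robbins 1947, Erdős 1949). The law of the logarithm needs four, up to a logarithmic factor (Hu and Weber 1992, Qi 1994, Li, Rao and Tomkins 1995). For $k_n=n$ and comparable tails, our exponents are $3/2$ and $3$. The reason is that a batch reports only about $\sqrt n$ different samples while its size doubles from $n$. The same random walk effect underlies the one-pass median algorithm of Munro and Paterson (1980). The $\log n$ threshold resembles that of Erdős and Rényi (1970) for moving averages. Finally, the unbatched estimator is a concomitant of an order statistic, and Stepanov (2013) gave an integral test for almost sure convergence of the concomitant of the maximum.

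## 2. The Batched Estimator and the Samples It Selects

Fix $\alpha\in(0,1)$ and a parameter value $\theta$. Let $h=h(X(\theta);\theta)$ be the simulation output, differentiable at $\theta$ w.p.1, and let $D=dh/d\theta$. Write $F(\cdot;\theta)$ for the distribution function of $h$, $q$ for its $\alpha$-quantile, $q'=dq/d\theta$, and $\Delta=D-q'$.

**A1.** Near $(q,\theta)$, $F$ is continuously differentiable in both arguments and the density is positive.

Let $(h_{i,j},D_{i,j})$, $i,j\ge1$, be independent copies of $(h,D)$. At size $n$, batch $i$ consists of the first $n$ entries of row $i$, so no sample is discarded or moved. Let $J_{n,i}$ be the index of its $\lceil\alpha n\rceil$th smallest output. The unbatched estimator is $I_{n,i}=D_{i,J_{n,i}}$, with error $\xi_{n,i}=I_{n,i}-q'$. We omit $i$ for a generic row.

A *schedule* is a nondecreasing sequence of positive integers $k_n\to\infty$. It is *doubling* if $k_{2n}/k_n$ is bounded. The batched estimator is

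$$\hat q'_n=\frac1{k_n}\sum_{i=1}^{k_n}I_{n,i}=q'+\frac{T_n}{k_n},\qquad T_n=\sum_{i=1}^{k_n}\xi_{n,i}.$$

**A2.** The sequence $(I_n)$ is uniformly integrable, and $\mathbb E I_n\to q'$.

The second half of A2 is the asymptotic unbiasedness studied by Hong (2009) and Jiang and Fu (2015). The first half is weaker than the hypothesis $\sup_n\mathbb EI_n^2<\infty$ of the latter paper. **We assume A1 and A2 throughout.**

Let $U=F(h-;\theta)+V[F(h;\theta)-F(h-;\theta)]$, where $V$ is an independent uniform variable. Then $U$ is uniform on $(0,1)$, and ranking by $U$ ranks the outputs with ties broken at random. Define

$$W=(U-\alpha)^{-2}>1.$$

By A1, $W\asymp1+(h-q)^{-2}$, where $\asymp$ means that the ratio lies between two positive constants. Informally, $W$ is the batch size beyond which a sample is too far from $q$ to be selected.

The letters $C$ and $c$ denote positive constants that may depend on the model, the schedule and fixed auxiliary parameters. We write $\mathbb E[Y;A]$ for $\mathbb E[Y1_A]$. The letter $N$ always denotes a power of two.

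Permuting finitely many columns of the array does not change any $I_{n,i}$ for large $n$. Thus, by the Hewitt–Savage law, the limiting events considered below have probability zero or one.

The first two lemmas describe which samples get selected. Their proofs are in Appendix A.

**Lemma 1.** *The variable $U_{J_n}$ has a density $f_n$, and $\mathbb Eg(\xi_n)=\mathbb E[g(\Delta)f_n(U)]$ for every Borel $g\ge0$. Moreover:*

*(i) $f_n(U)\le C\sqrt n\,e^{-n/(2W)}$;*

*(ii) $f_n(U)\ge c\sqrt n$ on $\{W\ge n\}$, for all large $n$;*

*(iii) $\mathbb P(J_n=J_{n'})\le C(n'-n)^{-1/2}$ for $n<n'$.*

By (i), A2 holds if $\mathbb E|D|<\infty$, the laws of $D$ given $h=y$ are uniformly integrable for $y$ near $q$, and $\mathbb E[D\mid h=y]\to q'$ as $y\to q$. The moment assumptions on $I_n$ made later can be checked in the same way.

**Lemma 2.** *Let $x_n\ge0$ be nondecreasing, and let $H$ be the event that $\max_{i\le k_n}|\xi_{n,i}|>x_n$ for infinitely many $n$.*

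*(i) For every $x\ge0$, $\ \mathbb P(\max_{N\le n<2N}|\xi_n|>x)\le CN\,\mathbb E[e^{-N/(2W)};|\Delta|>x]$.*

*(ii) If $\sum_NNk_N\,\mathbb P(W\ge N,\ |\Delta|>x_{2N})=\infty$, then $\mathbb P(H)=1$.*

*(iii) For a doubling schedule, $\mathbb P(H)$ is $0$ or $1$ according as the series*

$$\sum_nk_n\,\mathbb P(W\ge n,\ |\Delta|>x_n)\tag{1}$$

*converges or diverges.*

It is useful to write (1) as a moment. A doubling schedule satisfies $k_n\le C(n/t)^ak_t$ for some $a$ and all $n\ge t$. Hence, for all integers $n,t\ge1$,

$$\sum_{l\le t}k_l\asymp tk_t,\qquad nk_ne^{-n/(4t)}\le Ctk_t,\qquad\sum_NNk_{2N}e^{-N/(4t)}\le Ctk_t.\tag{2}$$

Set $k_0=0$ and

$$\tau=\#\{n\ge1:W\ge n,\ |\Delta|>x_n\}.\tag{3}$$

The set in (3) is $\{1,\dots,\tau\}$, so (1) equals $\mathbb E\sum_{l\le\tau}k_l$. For a doubling schedule, it therefore converges if and only if $\mathbb E[\tau k_\tau]<\infty$.

The next lemma shows that the other batches cannot always cancel one large term.

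**Lemma 3.** *Let $x_n\to\infty$, and let $c_n$ and $L>0$ be constants. If $\limsup_n|T_n-c_n|/x_n<L$ w.p.1, then w.p.1 $\max_{i\le k_n}|\xi_{n,i}|\le3Lx_n$ for all large $n$.*

*Proof:* Let $\tilde\xi_{n,i}$ come from an independent copy of the array. For $n_1\le n_2$, the vectors

$$V_i=\big((\xi_{n,i}-\tilde\xi_{n,i})1\{i\le k_n\}/x_n\big)_{n_1\le n\le n_2}$$

are independent and symmetric. Lévy's inequality for such vectors (Ledoux and Talagrand 1991, Proposition 2.3) is the first inequality in

$$\mathbb P\Big(\max_i\|V_i\|_\infty>2L\Big)\le2\,\mathbb P\Big(\Big\|\sum_iV_i\Big\|_\infty>2L\Big)\le4\,\mathbb P\Big(\sup_{n\ge n_1}\frac{|T_n-c_n|}{x_n}>L\Big).$$

Suppose some pair with $n_1\le n\le n_2$ and $i\le k_n$ has $|\xi_{n,i}|>3Lx_n$, and take the first such pair. For large $n_1$, A2 shows that $|\tilde\xi_{n,i}|\le Lx_n$ with conditional probability at least $1/2$, and then $\|V_i\|_\infty>2L$. So the probability that such a pair exists is at most twice the right-hand side. Let $n_2\to\infty$ and then $n_1\to\infty$. □

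Conversely, once single large terms are excluded, one truncated exponential moment controls the rest.

**Lemma 4.** *Suppose that $\max_{i\le k_n}|\xi_{n,i}|/k_n\to0$ w.p.1 and that, for every $M>0$,*

$$\mathbb E\Big[|\xi_n|\big(n^{M|\xi_n|/k_n}-1\big);\ |\xi_n|\le\frac{k_n}{8M}\Big]\to0.\tag{4}$$

*Then $\hat q'_n\to q'$ w.p.1.*

*Proof:* Given $\varepsilon>0$, put $M=4/\varepsilon$, $t=M\log n/k_n$ and $\eta_{n,i}=\xi_{n,i}1\{|\xi_{n,i}|\le k_n/(8M)\}$. By A2, $\mathbb E\eta_n\to0$. The inequality $e^x\le1+x+|x|(e^{|x|}-1)$ and (4) then give $\mathbb Ee^{\pm t\eta_n}\le e^{t\varepsilon/2}$ for large $n$. Hence

$$\mathbb P\Big(\Big|\sum_{i\le k_n}\eta_{n,i}\Big|>\varepsilon k_n\Big)\le2e^{-k_nt\varepsilon/2}=2n^{-2}.$$

W.p.1 the truncated sum equals $T_n$ for all large $n$, so the Borel–Cantelli lemma completes the proof. □

We will repeatedly use that $n^{M|\xi_n|/k_n}\le n^{1/8}$ on the event in (4).

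## 3. Strong Consistency and Law of the Logarithm

Section 3.1 gives a criterion for a given model and schedule. Section 3.2 finds the slowest schedules that work under moment assumptions, and Section 3.3 gives the almost sure rate.

### 3.1. A Necessary and Sufficient Condition

The criterion simplifies when the conditional tails of the derivative are comparable near the quantile. We use this assumption only where stated.

**A3.** There are a random variable $Z\ge0$ and a constant $C_0\ge1$ such that, for all $x\ge C_0$ and all $y$ near $q$,

$$C_0^{-1}\mathbb P(Z>C_0x)\le\mathbb P(|\Delta|>x\mid h=y)\le C_0\,\mathbb P(C_0Z>x).$$

**Theorem 1.** *Let $(k_n)$ be a doubling schedule. If $\hat q'_n\to q'$ w.p.1, then*

$$\sum_nk_n\,\mathbb P\big(|U-\alpha|\le n^{-1/2},\ |D-q'|>\varepsilon k_n\big)<\infty\quad\text{for every }\varepsilon>0.\tag{5}$$

*Conversely, (5) implies $\hat q'_n\to q'$ w.p.1 in each of the following cases:*

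*(a) $k_{\lceil n^{3/4}\rceil}\log n=O(k_n)$;*

*(b) A3 holds, $k_n/\log n\to\infty$, and $k_m/\log m\le C_1k_n/\log n$ for some $C_1$ and all $2\le m\le n$.*

*Under A3, (5) is equivalent to*

$$\sum_nn^{-1/2}k_n\,\mathbb P(Z>\varepsilon k_n)<\infty\quad\text{for every }\varepsilon>0.\tag{6}$$

*Proof:* The last statement holds because $k_n\to\infty$ and $\mathbb P(W\ge n)=2n^{-1/2}$ for large $n$. By Lemma 2(iii), (5) is equivalent to $\max_{i\le k_n}|\xi_{n,i}|/k_n\to0$ w.p.1. Necessity thus follows from Lemma 3. For sufficiency, we fix $M$ and verify (4).

*Case (a).* Fix $\varepsilon>0$, let $m=\lceil n^{3/4}\rceil$, and define $\tau$ by (3) with $x_l=\varepsilon k_l$. By (5), $\mathbb E[\tau k_\tau]<\infty$. The event $|\xi_n|\le\varepsilon k_m$ contributes at most $(e^{C_2M\varepsilon}-1)\sup_n\mathbb E|\xi_n|$ to (4), where $C_2$ is the constant implicit in (a).

For the remainder, we claim that

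$$|\Delta|e^{-n/(2W)}\le C\,\tau k_\tau/m\quad\text{on }\{\varepsilon k_m<|\Delta|\le k_n/(8M)\}.$$

On this event, $1\le\tau\le\lfloor W\rfloor$. If $\tau<\lfloor W\rfloor$, then $\varepsilon k_m<|\Delta|\le\varepsilon k_{\tau+1}$, so $\tau\ge m$ and $|\Delta|\le Ck_\tau$. If $\tau=\lfloor W\rfloor$, then $W\le2\tau$, and (2) bounds the left-hand side by $Ck_ne^{-n/(4\tau)}\le C\tau k_\tau/n$. The claim follows in both cases.

By Lemma 1(i), the remainder of (4) is at most $Cn^{1/8}n^{1/2}\mathbb E[\tau k_\tau]/m=O(n^{-1/8})$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (4).

*Case (b).* The function $\varphi_n(x)=x(\min\{n^{Mx/k_n},n^{1/8}\}-1)$ is nondecreasing on $[0,\infty)$ and vanishes at $0$. Let $\bar Z=C_0(1+Z)$. Using A3 near $q$ and Lemma 1(i) away from $q$, the expectation in (4) is at most

$$\mathbb E\varphi_n(|\xi_n|)\le C_0\,\mathbb E\varphi_n(\bar Z)+Cn^{5/8}e^{-cn}\,\mathbb E|\Delta|.$$

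Here $\mathbb E|\Delta|=\mathbb E|\xi_1|<\infty$. Also $\varphi_n\to0$ pointwise, because $k_n/\log n\to\infty$. It remains to dominate $\varphi_n(\bar Z)$.

Take $\varepsilon=1/(8C_1M)$. Given $x$, let $l$ be the least integer $l\ge2$ with $x\le\varepsilon k_l$. For $n\ge l$ we have $n^{Mx/k_n}\le l^{C_1M\varepsilon}=l^{1/8}$, and for $n<l$ we have $n^{1/8}\le l^{1/8}$. If $l\ge3$, then $x>\varepsilon k_r$ for every $r<l$. The doubling property therefore gives

$$\sup_n\varphi_n(x)\le\varepsilon k_l\,l^{1/8}\le C\Big(1+\sum_rr^{-1/2}k_r1\{x>\varepsilon k_r\}\Big).$$

At $x=\bar Z$ the right-hand side is integrable by (6), and dominated convergence gives (4). □

**Corollary 1.** *Let $(k_n)$ be a schedule with $k_n\asymp n^\gamma$, $\gamma>0$. Then $\hat q'_n\to q'$ w.p.1 if and only if*

$$\mathbb E\Big[\min\big\{|D|^{1/\gamma},\,(h-q)^{-2}\big\}^{1+\gamma}\Big]<\infty.$$

*Under A3, this is equivalent to $\mathbb EZ^{1+1/(2\gamma)}<\infty$.*

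*Proof:* Case (a) applies. With $x_n=\varepsilon k_n$ we have $\tau k_\tau\asymp\tau^{1+\gamma}$ and $1+\tau\asymp1+\min\{|D|^{1/\gamma},(h-q)^{-2}\}$, which gives the first statement. For the second, apply (6) and note that $\sum_nn^{-1/2}k_n1\{z>\varepsilon k_n\}\asymp z^{1+1/(2\gamma)}$ for large $z$. □

The choice $\gamma=2$ balances a bias of order $1/n$ against a variance of order $1/k_n$. Under A3, it requires exactly a moment of order $5/4$.

**Example 1.** Let $h=\theta X_1+X_2$, where $X_2$ is standard normal and $X_1$ is integrable and independent of $X_2$. At $\theta=0$, the derivative $D=X_1$ is independent of $h$ and $q'=\mathbb EX_1$. Assumptions A1–A3 hold with $Z=|X_1|$.

If $X_1$ has Student's distribution with $\nu>1$ degrees of freedom, a schedule $k_n\asymp n^\gamma$ gives strong consistency if and only if $\gamma>1/(2\nu-2)$. If $\mathbb P(|X_1|>x)=e^{-x^\beta}$ with $0<\beta<1$, a schedule of order $(\log n)^a$ does so if and only if $a>1/\beta$.

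### 3.2. The Fewest Batches That Suffice

The results of this subsection apply to every schedule, doubling or not.

**Theorem 2.** *Let $p>1$. If*

$$\sum_nn^{-1/2}k_n^{1-p}<\infty,\tag{7}$$

*then $\hat q'_n\to q'$ w.p.1 whenever $\sup_n\mathbb E|I_n|^p<\infty$. If the series diverges, there is a model satisfying A1, A2 and this moment bound in which $\mathbb P(\hat q'_n\to q')=0$. In that model, $h$ is uniformly distributed and Lipschitz in $\theta$, and $I_n$ is exactly unbiased.*

*Proof:* Put $a_N=N^{1/2}k_N^{1-p}$. By Cauchy condensation, (7) is equivalent to $\sum_Na_N<\infty$. The model for the divergent case is constructed in Appendix B, so assume (7) and the moment bound.

Lemma 1(ii), together with $\mathbb E|\Delta|^p=\mathbb E|\xi_1|^p<\infty$, gives $\mathbb E[|\Delta|^p;W\ge w]\le Cw^{-1/2}$ for all $w>0$. Therefore

$$\mathbb E\big[|\Delta|^pe^{-N/(2W)}\big]=\int_0^\infty e^{-s}\,\mathbb E\big[|\Delta|^p;W\ge N/(2s)\big]\,ds\le CN^{-1/2}.$$

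If $N\le n<2N$, $i\le k_n$ and $|\xi_{n,i}|>\varepsilon k_n$, then $|\xi_{n,i}|>\varepsilon\max(i,k_N)$. Moreover,

$$\sum_{i\ge1}1\{|\Delta|>\varepsilon\max(i,k_N)\}\le\frac{|\Delta|}{\varepsilon}1\{|\Delta|>\varepsilon k_N\}\le\varepsilon^{-p}k_N^{1-p}|\Delta|^p.$$

Summing Lemma 2(i) over $i$ shows that such a pair $(n,i)$ exists with probability at most $Ca_N$. Hence $\max_{i\le k_n}|\xi_{n,i}|/k_n\to0$ w.p.1.

Since $a_N$ is bounded, $k_n^{p-1}\ge c\sqrt n$. Splitting at $|\xi_n|=\sqrt{k_n}$ bounds the expectation in (4) by

$$\big(e^{M\log n/\sqrt{k_n}}-1\big)\mathbb E|\xi_n|+n^{1/8}k_n^{-(p-1)/2}\,\mathbb E|\xi_n|^p,$$

which tends to zero. Lemma 4 now applies. □

With bounded second moments, then, $k_n$ of order $\sqrt n(\log n)^2$ always suffices, while $k_n$ of order $\sqrt n\log n$ can fail. Lighter tails allow fewer batches, but there is a floor whenever the derivative remains random given the output.

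**A4.** For some $\delta\in(0,1)$, $\mathbb P(\Delta>\delta\mid h=y)\ge\delta$ for all $y$ near $q$.

A4 holds if, as $y\to q$, the law of $D$ given $h=y$ converges weakly to a nondegenerate law with mean $q'$.

**Theorem 3.** *(i) If $\sup_n\mathbb Ee^{t|I_n|}<\infty$ for some $t>0$ and $k_n/\log n\to\infty$, then $\hat q'_n\to q'$ w.p.1.*

*(ii) If A4 holds and $\liminf_nk_n/\log n<\infty$, then $\limsup_n\hat q'_n>q'$ w.p.1.*

*Proof:* Part (i) is standard. Bernstein's inequality gives $\mathbb P(|T_n-\mathbb ET_n|>\varepsilon k_n)\le2e^{-ck_n}$, which is summable, and $\mathbb ET_n/k_n\to0$.

For (ii), we find a batch size at which a fixed fraction of the batches all err upward. There is $L\ge1$ with $k_N\le L\log N$ for infinitely many $N$, and limits below are along these $N$. Choose $\eta\in(0,1)$ with $\eta\log(1/\delta)\le1/16$, and put $\ell=\lfloor\eta\log N\rfloor$ and $s=\lfloor N^{1/8}\rfloor$. Take sizes $n_1<\dots<n_s$ in $[N/2,N]$ that are at least $N/(3s)$ apart.

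Let $G$ be the event that, in each of the first $\ell$ rows, the samples selected at these sizes are distinct and have outputs in the neighborhood of A4. By Lemma 1,

$$\mathbb P(G^c)\le C\ell s^2(s/N)^{1/2}+C\ell s\sqrt Ne^{-cN}\to0.$$

Given all the $U_{i,j}$, the derivatives are independent. On $G$, the $s$ events $\{\xi_{n_r,i}>\delta\text{ for all }i\le\ell\}$ involve disjoint sets of samples, and each has conditional probability at least $\delta^\ell\ge N^{-1/16}$. So at least one occurs with probability tending to one. Let $n^*$ be the first size at which this happens. It depends only on the first $\ell$ rows.

Truncation at any level $K$ gives

$$\mathbb E\Big|\sum_{i\le l}\xi_{n,i}\Big|\le K\sqrt l+2l\,\mathbb E[|\xi_n|;|\xi_n|>K]+l\,|\mathbb E\xi_n|.$$

By A2, the left-hand side is therefore $o(\log N)$, uniformly in $l\le L\log N$ and $n\ge N/2$. The later rows are independent of $n^*$, so $\sum_{\ell<i\le k_{n^*}}\xi_{n^*,i}\ge-\ell\delta/2$ with probability tending to one.

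On that event, $T_{n^*}/k_{n^*}$ exceeds $\delta$ if $k_{n^*}\le\ell$, and is at least $\ell\delta/(2L\log N)$ otherwise. Thus the probability that $T_n/k_n\ge\eta\delta/(3L)$ for some $n\ge N/2$ tends to one. It follows that this inequality holds infinitely often w.p.1. □

**Example 2.** Take $h=\theta X_1+X_2$ with independent standard normal inputs and any $\theta$, as in Example 3 of Jiang and Fu (2015). Given $h=y$, the derivative is normal with mean $\theta y/(1+\theta^2)$ and variance $1/(1+\theta^2)$. Both parts of Theorem 3 apply, so the estimator is strongly consistent if and only if $k_n/\log n\to\infty$. In particular, their Theorem 2 cannot be read as an unrestricted joint limit.

### 3.3. The Almost Sure Rate

For a fixed batch size and finite variance, the average over $k$ batches obeys the law of the iterated logarithm. When the batch size grows, a single logarithm takes its place.

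**Theorem 4.** *Let $(k_n)$ be a schedule with $k_n\asymp n^\gamma$, $\gamma>0$. Suppose that $(I_n^2)$ is uniformly integrable, $\operatorname{Var}(I_n)\to\sigma^2>0$, and $\mathbb E[D\mid h=y]\to q'$ as $y\to q$. If*

$$\mathbb E\bigg[\min\Big\{\Big(\frac{D^2}{\log(e+|D|)}\Big)^{1/\gamma},\ (h-q)^{-2}\Big\}^{1+\gamma}\bigg]<\infty,\tag{8}$$

*then, for both signs,*

$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{k_n}{2\log n}}\,\big(\hat q'_n-\mathbb EI_n\big)=\sigma\quad\text{w.p.1}.\tag{9}$$

*If (8) fails, the sequence in (9) is unbounded w.p.1. Under A3, (8) is equivalent to $\mathbb E[(Z^2/\log(e+Z))^{1+1/(2\gamma)}]<\infty$.*

*Proof:* Let $b_n=\sqrt{2k_n\log n}$. For fixed $\varepsilon>0$ and large $z$, $\#\{n:\varepsilon b_n<z\}\asymp(z^2/\log z)^{1/\gamma}$. As in Corollary 1, for each $\varepsilon>0$ condition (8) is therefore equivalent to convergence of (1) with $x_n=\varepsilon b_n$. The form under A3 follows in the same way.

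If the sequence in (9) is bounded with positive probability, then $\limsup_n|T_n-\mathbb ET_n|/b_n$ is a finite constant by the zero–one law. Lemmas 3 and 2(iii) then give (8).

Now assume (8). For a Borel function $g$ with $|g(x)|\le|x|$, put

$$S_n(g)=\sum_{i\le k_n}\big(g(\xi_{n,i})-\mathbb Eg(\xi_n)\big),\qquad v(g)^2=\limsup_n\mathbb Eg(\xi_n)^2.$$

We show that

$$\limsup_n|S_n(g)|/b_n\le v(g)\quad\text{w.p.1}.\tag{10}$$

Fix $\varepsilon>0$, and let $m=\lceil n^\beta\rceil$ with $\beta=(\gamma+3/4)/(\gamma+1)<1$. The probabilities $p_l=\mathbb P(W\ge l,\ |\Delta|>\varepsilon b_l)$ are nonincreasing and $\sum_lk_lp_l<\infty$, so $p_m\le Cm^{-1-\gamma}$. By Lemma 1(i),

$$k_n\,\mathbb P(|\xi_n|>\varepsilon b_m)\le Cn^{\gamma+1/2}\big(p_m+e^{-n/(2m)}\big)\le Cn^{-1/4}.\tag{11}$$

Hence five or more of the $k_n$ errors exceed $\varepsilon b_m$ in absolute value with probability $O(n^{-5/4})$. W.p.1, for all large $n$, at most four do so, and by Lemma 2(iii) none exceeds $\varepsilon b_n$. These terms contribute at most $4\varepsilon b_n$ in absolute value. By (11) and the Cauchy–Schwarz inequality, their contribution to the centering is $O(\sqrt{k_n}\,n^{-1/8})=o(b_n)$.

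The remaining terms $g(\xi_{n,i})1\{|\xi_{n,i}|\le\varepsilon b_m\}$ are bounded by $\varepsilon b_m$, and $b_mb_n=o(k_n)$. For $v>v(g)$, Bernstein's inequality shows that their centered sum exceeds $vb_n$ in absolute value with probability at most

$$2\exp\Big(-\frac{v^2\log n}{v(g)^2+o(1)}\Big).$$

This is summable. Letting $\varepsilon\to0$ and $v\downarrow v(g)$ proves (10).

Taking $g(x)=x$ gives the upper bound in (9). The lower bound is proved in Appendix C. □

**Remark 1.** Suppose that $\mathbb EI_n-q'=O(1/n)$, as in the smooth setting of Hong (2009) and Jiang and Fu (2015), and that $\gamma\le2$. Then $\mathbb EI_n$ can be replaced by $q'$ in (9). For $\gamma=2$ and a total of $B=nk_n$ replications, the exact almost sure rate is $B^{-1/3}\sqrt{\log B}$. Under A3, the moment condition for it is $\mathbb E[Z^{5/2}/\log^{5/4}(e+Z)]<\infty$.

## 4. Conclusion

Strong consistency of the batched IPA estimator places a lower bound on the number of batches relative to their size, which complements the upper bound $k=o(n^2)$ in the central limit theorem. Two effects produce this bound. Each batch reports about $\sqrt n$ different derivatives as its size doubles, and this determines the moment conditions. The average over batches decorrelates much faster, giving nearly $n$ chances for a collective error, and this determines the constant in the law of the logarithm.

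Our results concern i.i.d. samples that remain in their batches. For schedules outside cases (a) and (b) of Theorem 1, we give necessary conditions and sufficient conditions, but not a criterion for every individual model.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $r_n=\lceil\alpha n\rceil$ and $B(r;l,u)=\binom lru^r(1-u)^{l-r}$. Given $(U_j,D_j)$ with $U_j=u$ and $j\le n$, the event $J_n=j$ has probability $B(r_n-1;n-1,u)$. Summing over $j$ gives the identity, with $f_n(u)=nB(r_n-1;n-1,u)$. Part (ii) follows from the local limit theorem for the binomial distribution, which is uniform for $u$ near $\alpha$.

Suppose that $l\ge1$, $0\le r\le l$ and $|r-\alpha l|\le1$, and put $\rho=r/l$. Then $B(r;l,u)=B(r;l,\rho)e^{-l\,\mathrm{KL}(\rho\|u)}$, where KL is the Bernoulli relative entropy. Stirling's formula gives $B(r;l,\rho)\le Cl^{-1/2}$. Pinsker's inequality gives $\mathrm{KL}(\rho\|u)\ge2(\rho-u)^2\ge(u-\alpha)^2-2/l^2$. Hence

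$$B(r;l,u)\le Cl^{-1/2}e^{-l(u-\alpha)^2}.\tag{12}$$

This proves (i), the case $n=1$ being trivial. For (iii), condition on the first $n$ samples. The event $J_{n'}=J_n$ has conditional probability $B(r_{n'}-r_n;n'-n,U_{J_n})$, and (12) applies again. □

*Proof of Lemma 2:* In one row, condition on $(U_j,D_j)$ with $U_j=u$. For $n\ge j$, define

$$R_n=\#\{l\le n:U_l\le u\}-r_n,\qquad\bar R_n=\sum_{l\le n,\ l\ne j}\big(1\{U_l\le u\}-u\big).$$

Then $J_n=j$ if and only if $R_n=0$. The increments of $R_n$ lie in $\{-1,0,1\}$, and

$$|R_n-\bar R_n-n(u-\alpha)|\le1.\tag{13}$$

(i) If $R_n=0$ for some $n\in[N,2N)$, then $|\bar R_n|\ge z:=(N|u-\alpha|-1)_+$. By the maximal form of Hoeffding's inequality, this has probability at most $2e^{-z^2/N}$. Since $z^2\ge N^2(u-\alpha)^2/2-1$, the bound is at most $2e\cdot e^{-N(u-\alpha)^2/2}$. Integrate over $\{|\Delta_j|>x\}$ and sum over $j<2N$.

(ii) Suppose that $j\le N$ and $|u-\alpha|\le N^{-1/2}$. By (13), $|R_n-\bar R_n|\le3\sqrt N$ for $n\in[N,2N)$. Consider the independent events

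$$-4\sqrt N<\bar R_N<-3\sqrt N,\qquad\bar R_{2N-1}-\bar R_N>7\sqrt N.$$

Together they imply $R_N<0<R_{2N-1}$, so sample $j$ is selected at some size in $[N,2N)$. By the Berry–Esseen theorem, their joint probability is at least some $c>0$, uniformly in such $u$ and $j$ and in $N\ge N_0$.

For $N\ge N_0$, $N/2<j\le N$ and $i\le k_N$, define

$$E_{i,j}=\{W_{i,j}\ge N,\ |\Delta_{i,j}|>x_{2N}\},\qquad A_{i,j}=E_{i,j}\cap\{J_{n,i}=j\text{ for some }n\in[N,2N)\}.$$

Then $\mathbb P(A_{i,j})\ge c\,\mathbb P(E_{i,j})$, so $\sum\mathbb P(A_{i,j})=\infty$. The events $E_{i,j}$ concern distinct entries of the array and are independent. Therefore any two distinct events $A,A'$ of the family satisfy $\mathbb P(A\cap A')\le c^{-2}\mathbb P(A)\mathbb P(A')$.

By the lemma of Kochen and Stone (1964), a divergent sum and this pairwise bound imply that infinitely many of the events occur with positive probability. Each $N$ carries finitely many events, so $\mathbb P(H)>0$. The zero–one law gives $\mathbb P(H)=1$.

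(iii) Let $p_n=\mathbb P(W\ge n,\ |\Delta|>x_n)$, which is nonincreasing. If (1) diverges, so does $\sum_NNk_{2N}p_N$. By the doubling property $\sum_NNk_Np_{2N}$ diverges as well, and (ii) applies.

Suppose instead that (1) converges. If $|\Delta|>x_N$, then $\tau\ge\min(N,\lfloor W\rfloor)\ge1$, and consequently $e^{-N/(2W)}\le2e^{-N/(4\tau)}$. Part (i) and (2) give

$$\sum_N\mathbb P\Big(\max_{i\le k_{2N}}\max_{N\le n<2N}|\xi_{n,i}|>x_N\Big)\le C\,\mathbb E\Big[\sum_NNk_{2N}e^{-N/(4\tau)};\ \tau\ge1\Big]\le C\,\mathbb E[\tau k_\tau]<\infty.$$

Hence $\mathbb P(H)=0$. □

### B. The Model in Theorem 2

Assume that $\sum_Na_N=\infty$. Call $N$ *good* if $k_{2N}^{p-1}\le4k_N^{p-1}$. We always have $a_{2N}\le\sqrt2\,a_N$, and $a_{2N}\le a_N/2$ when $N$ is not good. Thus every partial sum $s$ of $\sum_Na_N$ satisfies $s\le a_1+s/2+\sqrt2\sum_{N\text{ good}}a_N$. It follows that the sum over good $N$ diverges.

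We first specify the law of $(U,\Delta)$. For $N>(1-\alpha)^{-2}$, let $\Lambda_N=(\alpha+(2N)^{-1/2},\ \alpha+N^{-1/2}]$. These intervals are disjoint and lie in $(0,1)$. Given $U\in\Lambda_N$, let $\Delta=\pm2k_{2N}$, each with probability $k_{2N}^{-p}/2$, independently of the position of $U$ in $\Lambda_N$. In all other cases let $\Delta=0$. Then $\mathbb E[\Delta\mid U]=0$ and $\mathbb E[|\Delta|^p\mid U]\le2^p$.

To realize this law in a simulation model, let $(U_0,\Delta_0)$ have this distribution. Start a particle at $U_0$ with velocity $\Delta_0$, and reflect it at the endpoints of its interval $\Lambda_N$. A particle with zero velocity stays put. Let $U_\theta$ be its position at time $\theta\in\mathbb R$, and set $h=\theta+U_\theta$.

Given the interval and a nonzero speed, the pair (position, direction) is uniform on a circle formed by two copies of the interval, and the motion rotates this circle. So $(U_\theta,dU_\theta/d\theta)$ has the prescribed law for every $\theta$. Consequently $h$ is uniform on $(\theta,\theta+1)$, A1 holds, $q'=1$ and $D=1+\Delta$. The output is Lipschitz in $\theta$ with constant $1+|\Delta_0|$. By Lemma 1, $\mathbb E\xi_n=0$ and $\mathbb E|\xi_n|^p\le2^p$, so A2 and the moment bound hold.

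Finally,

$$\sum_NNk_N\,\mathbb P(W\ge N,\ |\Delta|>k_{2N})\ge c\sum_{N>(1-\alpha)^{-2}}N^{1/2}k_Nk_{2N}^{-p}=\infty,$$

because each good $N$ contributes at least $ca_N$. By Lemma 2(ii), w.p.1 $\max_{i\le k_n}|\xi_{n,i}|>k_n$ infinitely often. Lemma 3 with $x_n=k_n$ and $L=1/3$ then rules out convergence to $q'$ w.p.1. By the zero–one law, $\mathbb P(\hat q'_n\to q')=0$. □

### C. The Lower Bound in Theorem 4

We first show that

$$\mathbb E[\xi_n\xi_{n'}]\to0\quad\text{as }\min(n,\ n'-n)\to\infty.\tag{14}$$

Let $\mu_n$ be the conditional mean of $\xi_n$ given all the $U_j$ in the row. Then $\mu_n\to0$ in probability, by the assumption on $\mathbb E[D\mid h=y]$. By Jensen's inequality $(\mu_n^2)$ is uniformly integrable, so $\mathbb E\mu_n^2\to0$. Distinct samples have conditionally independent derivatives, and hence

$$|\mathbb E[\xi_n\xi_{n'}]|\le\mathbb E|\mu_n\mu_{n'}|+\mathbb E[\xi_n^2;J_n=J_{n'}].$$

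The Cauchy–Schwarz inequality, Lemma 1(iii) and uniform integrability now give (14).

Fix $\varepsilon\in(0,\sigma/4)$. Choose $K$ with $\sup_n\mathbb E[\xi_n^2;|\xi_n|>K]\le\varepsilon^2$, and let $g(x)=x1\{|x|\le K\}$. Applying (10) to $x-g(x)$ gives

$$\limsup_n|T_n-\mathbb ET_n-S_n(g)|/b_n\le\varepsilon\quad\text{w.p.1}.\tag{15}$$

Let $\mathcal N$ be the set of multiples of $\lceil\log N\rceil$ in $[N,2N)$, so that $\log|\mathcal N|\sim\log N$. For $n\in\mathcal N$, put $Y_n=S_n(g)/\sqrt{k_n}$. By (14), the variables $(T_n-\mathbb ET_n)/\sqrt{k_n}$, $n\in\mathcal N$, have variances $\sigma^2+o(1)$ and covariances $o(1)$, uniformly. Each is within $\varepsilon$ of $Y_n$ in $L^2$. For large $N$ and distinct $n,n'\in\mathcal N$, we therefore have

$$\mathbb E(Y_n-Y_{n'})^2\ge2(\sigma-2\varepsilon)^2.$$

Let $\Gamma$ be a centered Gaussian vector with the covariance of $Y=(Y_n)_{n\in\mathcal N}$. The Sudakov–Fernique inequality states that, of two centered Gaussian vectors, the one whose mean-square increments are all larger has the larger expected maximum. Comparison with independent normal variables gives

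$$\mathbb E\max_n\Gamma_n\ge(\sigma-2\varepsilon-o(1))\sqrt{2\log N}.\tag{16}$$

We transfer (16) to $Y$ by Lindeberg's replacement method applied to a smoothed maximum (cf. Chatterjee 2005, Chernozhukov, Chetverikov and Kato 2013). Let $\lambda=\log N$ and $\Psi(y)=\lambda^{-1}\log\sum_{n\in\mathcal N}e^{\lambda y_n}$, so that $0\le\Psi(y)-\max_ny_n\le1$. The third derivative of $\Psi$ in a direction $v$ is $\lambda^2$ times the third central moment of the coordinates of $v$, under weights proportional to $e^{\lambda y_n}$. It is thus at most $8\lambda^2\|v\|_\infty^3$ in absolute value.

Write $Y=\sum_{i\le k_{2N}}V_i$, where $V_i$ is the contribution of row $i$. These vectors are independent and centered, with $\|V_i\|_\infty\le2K/\sqrt{k_N}$. A centered Gaussian vector $V_i^*$ with the covariance of $V_i$ satisfies $\mathbb E\|V_i^*\|_\infty^3\le C(\log N/k_N)^{3/2}$. Replace the $V_i$ by independent $V_i^*$ one at a time, expanding $\Psi$ to second order at each step. The first- and second-order terms cancel in expectation, so

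$$|\mathbb E\Psi(Y)-\mathbb E\Psi(\Gamma)|\le C\lambda^2k_{2N}(\log N/k_N)^{3/2}\to0.$$

Hence (16) also holds with $Y$ in place of $\Gamma$.

Changing one row changes $\max_nY_n$ by at most $2K/\sqrt{k_N}$. The Efron–Stein inequality gives $\operatorname{Var}(\max_nY_n)\le Ck_{2N}/k_N=O(1)$. By Chebyshev's inequality, with probability tending to one, $S_n(g)\ge(\sigma-3\varepsilon)b_n$ for some $n\in[N,2N)$. This inequality therefore holds infinitely often w.p.1.

Together with (15), this gives $\limsup_n(T_n-\mathbb ET_n)/b_n\ge\sigma-4\varepsilon$ w.p.1. Let $\varepsilon\to0$. The same argument applied to $-Y$ handles the other sign. □

## References

Chatterjee, S. 2005. A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., Kato, K. 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**(6) 2786–2819.

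Erdős, P. 1949. On a theorem of Hsu and Robbins. *Ann. Math. Statist.* **20**(2) 286–291.

Erdős, P., Rényi, A. 1970. On a new law of large numbers. *J. Anal. Math.* **23** 103–111.

Fu, M. C., Hong, L. J., Hu, J. Q. 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Sci.* **55**(12) 2019–2027.

Hong, L. J. 2009. Estimating quantile sensitivities. *Oper. Res.* **57**(1) 118–130.

Hsu, P. L., Robbins, H. 1947. Complete convergence and the law of large numbers. *Proc. Natl. Acad. Sci. USA* **33**(2) 25–31.

Hu, T.-C., Weber, N. C. 1992. On the rate of convergence in the strong law of large numbers for arrays. *Bull. Austral. Math. Soc.* **45** 479–482.

Jiang, G., Fu, M. C. 2015. Technical note: On estimating quantile sensitivities via infinitesimal perturbation analysis. *Oper. Res.* **63**(2) 435–441.

Jiang, G., Fu, M. C. 2016. Quantile sensitivity estimation for dependent sequences. *J. Appl. Probab.* **53**(3) 715–732.

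Kochen, S., Stone, C. 1964. A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8** 248–251.

Ledoux, M., Talagrand, M. 1991. *Probability in Banach Spaces.* Springer, Berlin.

Li, D., Rao, M. B., Tomkins, R. J. 1995. A strong law for $B$-valued arrays. *Proc. Amer. Math. Soc.* **123**(10) 3205–3212.

Liu, G., Hong, L. J. 2009. Kernel estimation of quantile sensitivities. *Naval Res. Logist.* **56**(6) 511–525.

Munro, J. I., Paterson, M. S. 1980. Selection and sorting with limited storage. *Theoret. Comput. Sci.* **12**(3) 315–323.

Peng, Y., Fu, M. C., Glynn, P. W., Hu, J. 2017. On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation. *Proc. 2017 Winter Simulation Conference.*

Qi, Y.-C. 1994. On strong convergence of arrays. *Bull. Austral. Math. Soc.* **50** 219–223.

Stepanov, A. 2013. On the use of the Borel–Cantelli lemma in Markov chains. arXiv:1306.3750.
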